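# THE TWO KINDS OF GATED LINEAR SYNAPSE THAT LEARN PATTERNS IN EVERY ANATOMY

Claude

*Autonomous unpublished manuscript*

## Introduction

Grossberg [1] proved that a class of functional-differential neural networks learns spatial patterns with any number of sampling cells, and with very general time lags, thresholds, and signal functions. His synapses have one memory variable and nonnegative coefficients. Such a theorem shows that one synaptic law can be reused in very different anatomies. It raises a question: which laws have this property? A synapse may have many internal variables [2], and their interactions may have either sign.

This paper answers the question for synapses with finitely many variables. As in [1], the equations are linear in the synaptic state and the postsynaptic potential, and their coefficients are arbitrary functionals. We assume that every level of potential can be stored, that a synapse can be run at any speed or switched off, that it can learn and recall under some steady signal, and that it has no idle variables.

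Exactly two kinds of law then learn, under suitable practice, in every anatomy and with arbitrary path weights. A *positive* law never reads out a nonnegative history as a negative signal. A *passive* law never returns more energy than it has received. If a law is of neither kind, then some finite network built only from that law diverges exponentially, although its path weights are equal and its teaching input is constant. The same can happen when the two kinds are mixed. For one memory variable, Grossberg's sign conditions turn out to be necessary.

Both properties are familiar sufficient conditions for network stability. Positivity underlies [1] and the later theory of consensus [3], [4]. Passivity underlies [5] and [6]. Our sufficiency proofs adapt these methods, using the invariant cones of [7] and the available storage of [5].

The main new assertion is that there is no third possibility. The closest results are the converse passivity theorems of Colgate and Hogan [8] and of Khong and van der Schaft [9]. They deduce passivity from stability against *all passive environments*, so that energy already appears in the hypothesis. Converses for networks are listed as a problem in [9]. Here a synapse need only meet copies of itself, no energy is prescribed, and passivity is not forced. Loss of stability in large networks has also been proved for particular high-order consensus laws [10].

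Our construction resembles the derivation of entropy from the impossibility of perpetual motion [11]. The idea of extracting an exponent from scale invariance was suggested by Krivine's theorem [12], which is not used.

## Derivation of the Learning Laws

We study the systems

$$\dot X_i=\sum_{j\in J_i}\beta_{ji}F_{ji}\,(Z_{ji}-X_iq_{ji})+G_i(\theta_i-X_i), \tag{1}$$

$$\dot Z_{ji}=H_{ji}\,(X_iq_{ji}-Z_{ji}). \tag{2}$$

Here $X_i$ is the potential of cell $i$, and $J_i$ is the finite set of cells that sample it. The path weights $\beta_{ji}$ are arbitrary positive numbers. The unconditioned stimulus (UCS) presents the pattern $(\theta_i)$ with intensities $G_i\ge0$. The memory trace $Z_{ji}$ and the constant $q_{ji}$ are column vectors, $F_{ji}$ is a row vector, and $H_{ji}$ is a square matrix.

The functionals $F_{ji}$, $H_{ji}$, $G_i$ may depend on time and on the past of the whole network. We consider solutions on $[0,\infty)$ along which they are measurable and locally bounded. Thus the anatomy may be recurrent or incomplete, and each path may have its own lags and thresholds.

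The following five postulates are the standing hypotheses of the paper.

**A) Locality and Linearity**

A synapse has a state $Z\in\mathbb R^d$, senses the potential $X$ of the cell it touches, and delivers a current $y$. Each value of its gating signals determines a *mode*

$$\dot Z=-HZ+eX,\qquad y=FZ-aX.$$

No signs are prescribed. Currents, multiplied by path weights, add at the cell.

**B) Every Level Can Be Stored**

There is a vector $q$ such that, in every mode, the state $X=\theta$, $Z=\theta q$ gives $\dot Z=0$ and $y=0$. Thus $e=Hq$ and $a=Fq$, which yields (1) and (2). A *law* consists of $d$, $q$, and a set of modes $(F,H)$.

**C) Signal Intensity Is Arbitrary**

If $(F,H)$ is a mode, so is $(sF,sH)$ for every $s\ge0$. In particular, a synapse can be switched off.

**D) Something Can Be Learned and Recalled**

There is a *basic mode* $(F_0,H_0)$ such that all eigenvalues of $H_0$ have positive real part and

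$$c=\ell q>0,\qquad\text{where }\ell=F_0H_0^{-1}.$$

If the potential is held at $s$ in this mode, then $Z\to sq$ and

$$\int_0^\infty y\,dt=\ell Z(0)-cs. \tag{3}$$

So $c>0$ says that a synapse trained at level $1$ delivers a positive total current to a cell held at $0$.

**E) No Idle Variables**

A *trial* prescribes a step function of modes and a real step function $\xi$, called the input, on an interval $[0,T]$. Its state and output are given by

$$\dot z=H(\xi q-z),\qquad y=F(z-\xi q). \tag{4}$$

A trial starts at $z(0)=0$ unless another starting state is named. We assume that the states reached by trials span $\mathbb R^d$. This can always be arranged by restricting the law to their span.

Adding a constant $s$ to $\xi$ and adding $sq$ to $z$ preserves (4) and leaves $y$ unchanged. We call this the *shift rule*.

A *repertoire* is a nonempty set of laws. In a network built from it, each path is assigned one of these laws, and $(F_{ji},H_{ji})$ is at all times a mode of that law.

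## Physiological Interpretation

The row $F$ describes performance, and the matrix $H$ describes learning and consolidation. The term $-FqX$ is a shunt that accompanies the readout $FZ$.

For $d=1$, $q=1$, and $F,H\ge0$, equations (1) and (2) include the pattern equations (24) and (25) of [1]. The compensated system (70), (71) of [1] reduces to them. The uncompensated system (70), (72) does not leave every stored pattern at rest, and is outside our class.

**Definition 1.** A law is *positive* if $Fz(T)\ge0$ for every mode $(F,H)$ and every trial with $\xi\ge0$. It is *passive* if every trial satisfies

$$\int_0^T\xi y\,dt\le0.$$

Both properties concern one synapse under voltage clamp. A positive synapse pulls its cell towards an average of past potentials. A passive synapse behaves like a circuit without a power source.

## Mathematical Results

Let $\Phi_{ji}(t,s)$ be the transition matrix of $\dot z=-H_{ji}(t)z$. We use the following conditions on practice at cell $i$.

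(i) *The UCS is not abandoned;* that is, $\int_0^\infty G_i\,dt=\infty$.

(ii) *The UCS accompanies performance;* that is, $|F_{ji}|\le KG_i$ for some constant $K$ and all $j\in J_i$.

(iii) *Old memories are not performed forever;* that is, for each $j\in J_i$, either $\Phi_{ji}(t,0)\to0$ or $\int_0^\infty|F_{ji}(t)\Phi_{ji}(t,0)|\,dt<\infty$.

We call a path *practiced* if

(iv) $\Phi_{ji}(t,0)\to0$ and $\sup_t\int_0^t|\Phi_{ji}(t,s)H_{ji}(s)q_{ji}|\,ds<\infty$.

For Grossberg's law, (iii) is his local flow condition, and (iv) says that $\int_0^\infty H_{ji}\,dt=\infty$.

**Theorem 1.** *For a repertoire of laws satisfying* (A)–(E), *the following are equivalent.*

(a) *In every network built from the repertoire, the potentials are bounded, whatever the functionals and initial data.*

(b) *Every such network learns. That is, for all initial data, conditions* (i)–(iii) *imply $X_i\to\theta_i$, and $Z_{ji}\to\theta_iq_{ji}$ on every practiced path.*

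(c) *Either all laws of the repertoire are positive, or all are passive.*

We call such a repertoire, or a single such law, *universal*. When (c) fails, learning fails even under very regular conditions.

**Theorem 2.** *Suppose that* (A)–(E) *hold and* (c) *fails. For every sufficiently small $\beta>0$ there is a finite network with the following properties. It has one sampled cell, all path weights equal $\beta$, and $G\equiv1$. The modes are continuous, eventually periodic functions of time, and* (i)–(iv) *hold on all paths. Yet if the network initially stores any level $s\ne\theta$, so that $X(0)=s$ and $Z_j(0)=sq_j$, then*

$$\limsup_{t\to\infty}t^{-1}\log|X(t)|>0.$$

**Corollary 1.** *Every mode of a passive law satisfies $F=\ell H$. Hence if some law of a universal repertoire has modes $(F,H)$ and $(F',H)$ with $F\neq F'$, then all its laws are positive.*

**Corollary 2.** *A law with $d=1$ and $q=1$ is universal if and only if $F\ge0$ and $H\ge0$ in every mode.*

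**Corollary 3.** *Let the modes of a law be $(BF_0,EH_0)$, where $(F_0,H_0)$ is basic and $(B,E)$ ranges over a cone in $[0,\infty)^2$ containing $(1,1)$. Put $k(t)=F_0e^{-tH_0}H_0q$. If $B=E$ throughout the cone, the law is universal if and only if*

$$\int_0^\infty k(t)(1-\cos\omega t)\,dt\ge0\quad\text{for all real }\omega. \tag{5}$$

*Otherwise it is universal if and only if $k(t)\ge0$ for all $t\ge0$.*

For positive laws, less practice suffices.

**Proposition 1.** *Suppose all laws are positive, and put $a_i=\sum_j\beta_{ji}F_{ji}q_{ji}$. Then* (b) *remains true with* (ii) *replaced by*

$$\eta=\liminf_{t\to\infty}\int_0^tG_i(s)\exp\Big[-\int_s^t(G_i+a_i)\,dv\Big]ds>0. \tag{6}$$

In the notation of [1], the integral in (6) is $f(0,t)/x(t)$. Proposition 1 therefore contains the learning conclusions of Corollary 2 of [1].

In the proofs we fix a sampled cell and omit $i$. The errors $x=X-\theta$ and $z_j=Z_j-\theta q_j$ satisfy

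$$\dot x=-Gx+\sum_j\beta_jy_j,\qquad y_j=F_j(z_j-xq_j),\qquad \dot z_j=H_j(xq_j-z_j). \tag{7}$$

We begin with sufficiency.

**Lemma 1.** *A positive law has a seminorm $N$ such that $Fq\ge0$ and $|Fz|\le N(z)Fq$ in every mode, and such that every trial, from any starting state, satisfies*

$$N(z(T))\le\max\{N(z(0)),\ \sup|\xi|\}. \tag{8}$$

*Proof:* Let $\mathcal K$ be the set of $z$ such that $F\Phi z\ge0$ for every mode $(F,H)$ and every finite product $\Phi$ of matrices $e^{-tH'}$, where $t\ge0$ and $H'$ belongs to a mode. This closed convex cone is invariant under these products.

A trial can be continued with zero input. Hence positivity implies that $\mathcal K$ contains every state reached from $0$ by a nonnegative input. By (D), $q\in\mathcal K$. By superposition, trials with nonnegative input map $\mathcal K$ into itself. Define

$$N(z)=\inf\{\mu\ge0:\ \mu q\pm z\in\mathcal K\}.$$

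By the shift rule, $\mu q\pm z(t)$ solves (4) with input $\mu\pm\xi$. This proves (8). The function $N$ is even and sublinear, and it is finite on reachable states by (8). By (E) it is a seminorm. The remaining assertions follow on taking $\Phi$ to be the identity. ∎

**Lemma 2.** *A passive law has a seminorm $N$ and a constant $K_0$ such that $|Fz|\le K_0|F|N(z)$ in every mode, and such that every trial, from any starting state, satisfies*

$$N(z(T))^2+2\int_0^T\xi y\,dt\le N(z(0))^2. \tag{9}$$

*Proof:* Let $V(z)$ be the supremum of $2\int\xi y\,dt$ over all trials starting at $z$. It is a supremum of affine functions, hence convex. Also $V\ge0$, and $V(sz)=s^2V(z)$ for $s\ne0$. Passivity gives $V(0)=0$.

Concatenating trials gives (9) with $N=V^{1/2}$. Thus $V$ is finite on reachable states, and hence on their span. So $N$ is a seminorm.

Let $N(z)=0$. Start at $z$, hold a mode $(F,H)$ fixed, and use the input $\varepsilon\xi$ with $\varepsilon$ small and of either sign. The term of first order in $\varepsilon$ shows that $\int_0^T\xi Fe^{-tH}z\,dt=0$ for every step function $\xi$. Hence $Fz=0$. Every $F$ therefore vanishes on the kernel of $N$, and $K_0$ exists by equivalence of norms on the quotient space. ∎

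Inequalities (8) and (9) extend to bounded measurable modes and inputs. Indeed, these are $L^1$ limits of step functions with values in the same bounded sets, and the corresponding states converge uniformly.

*Proof of Proposition 1, and that* (c) *implies* (a) *and* (b): First let all laws be positive. Write (7) as $\dot x=-(G+a)x+u$, where $u=\sum\beta_jF_jz_j$ and $a\ge0$. Put

$$\mu_0=\max_jN_j(z_j(0)),\qquad \mu(t)=\max\{\mu_0,\ \max_{s\le t}|x(s)|\}.$$

Lemma 1 gives $|u(s)|\le a(s)\mu(t)$ for $s\le t$. Hence

$$|x(t)|\le\alpha|x(0)|+(1-\alpha)\mu(t),\qquad\alpha=\exp\Big[-\int_0^t(G+a)\,dv\Big]>0.$$

Whenever $|x(t)|=\mu(t)$, this gives $|x(t)|\le|x(0)|$. Thus $|x|\le\max\{\mu_0,|x(0)|\}$ at all times, which proves (a).

Now assume (i), (iii), and (6). Let $L=\limsup|x|$. Given $\delta>0$, choose $T$ so that $|x|\le L+\delta$ after time $T$. Write

$$z_j(t)=\Phi_j(t,T)z_j(T)+\tilde z_j(t).$$

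By (8), $N_j(\tilde z_j)\le L+\delta$. By (iii), the first term either tends to zero or has an integrable product with $F_j$. Hence $|u|\le(L+2\delta)a+g$ for large $t$, where $g$ is integrable. Variation of constants, (i), and (6) give $L\le(L+2\delta)(1-\eta)$. Thus $L=0$.

If (ii) holds, then $a\le K'G$ for some $K'$, and (i) gives $\eta\ge(1+K')^{-1}$. So (i)–(iii) also imply $x\to0$.

Next let all laws be passive. By (7) and (9),

$$x(t)^2+\sum_j\beta_jN_j(z_j(t))^2+2\int_0^tGx^2\,dv\le x(0)^2+\sum_j\beta_jN_j(z_j(0))^2.$$

This proves (a). If (ii) holds, Lemma 2 gives $|\dot x|\le K''G$. Then $|(x^3)^{\textstyle\cdot}|\le3K''Gx^2$ is integrable, so $x$ has a limit. By (i), the limit is $0$.

Finally, in either case,

$$z_j(t)=\Phi_j(t,T)z_j(T)+\int_T^t\Phi_j(t,s)H_j(s)q_j\,x(s)\,ds.$$

If (iv) holds, let $t\to\infty$ and then $T\to\infty$ to conclude that $z_j\to0$. ∎

We turn to necessity. The plan is to use some synapses as reservoirs that store errors of various sizes. Other synapses will run through trials that push every reservoir away from zero. A single trial generally fills some reservoirs and drains others, so the problem is to balance many trials.

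Call a trial *proper* if its input never vanishes. For a proper trial, $\lambda>0$, and $p\geq1$, define

$$Q(\lambda)=\int_{|\xi|=\lambda}(\operatorname{sgn}\xi)\,y\,dt,\qquad W_p=\sum_\lambda\lambda^{p-1}Q(\lambda)=\int_0^T\psi_p(\xi)\,y\,dt,$$

where $\psi_p(s)=|s|^{p-1}\operatorname{sgn}s$. Thus $Q(\lambda)$ is the outward charge delivered at magnitude $\lambda$.

**Lemma 3.** *If a law is not passive, then for every $p\ge1$ it has a proper trial with $W_p>0$.*

*Proof:* Suppose that, for some $p$, all proper trials have $W_p\le0$. Take any trial, and continue it to $[0,\infty)$ in the basic mode with zero input. Then $z$ and $y$ decay exponentially. Let $s$ be a real number such that $s+\xi$ never vanishes; this excludes finitely many values. We claim that

$$I(s)=\int_0^\infty\psi_p(s+\xi)\,y\,dt\le0. \tag{10}$$

Form a proper trial as follows. Hold the input at $s$ in the basic mode for a time $S$. Then run $\nu$ copies of the continued trial, each cut off at time $S$ and each with input $s+\xi$.

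Let $S\to\infty$. By (3), the first part contributes $-cs\psi_p(s)+o(1)$ to $W_p$. By the shift rule, each copy starts at $sq+o(1)$ and contributes $I(s)+o(1)$. Hence $\nu I(s)\le cs\psi_p(s)$ for every $\nu$, which proves (10).

Now integrate (10) over $-R\le s\le R$. As $R\to\infty$,

$$\int_{-R}^R\psi_p(s+\xi)\,ds=\frac{(R+\xi)^p-(R-\xi)^p}{p}=2R^{p-1}\big(\xi+o(1)\big),$$

uniformly for bounded $\xi$. Since $y$ is integrable, $\int_0^T\xi y\,dt\le0$. Thus the law is passive. ∎

**Lemma 4.** *If a law is not positive, it has a trial with $0<\xi\le1$ and $Q(1)>0$.*

*Proof:* There are a trial with $\xi\ge0$ and a mode $(F,H)$ such that $Fz(T)<0$. After adding a small constant to $\xi$ and rescaling, we may assume that $0<\xi<1$.

Starting from $q$, the input $1-\xi$ leads to $q-z(T)$. Continue in the mode $(F,H)$ with input $1$. The output is initially $-Fz(T)>0$, so its integral over a short interval is positive.

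This remains true for all starting states near $q$. Such a state is reached from $0$ in the basic mode with a constant input slightly less than $1$. In the resulting trial, the input equals $1$ only on the final short interval. ∎

We shall use Pólya's theorem ([13], Theorem 56) in two variables: *if a real homogeneous polynomial in $u,v$ is positive on the segment $u,v\ge0$, $u+v=1$, then its product with a sufficiently high power of $u+v$ has all its coefficients strictly positive.*

**Lemma 5.** *Suppose* (c) *fails. There are a finite set $\Lambda\subset\mathbb R\setminus\{0\}$ and a finite list of trials $\tau$, with repetitions allowed and with inputs in $\Lambda$, such that*

$$P(\lambda)=\sum_\tau\int_{\xi_\tau=\lambda}y_\tau\,dt$$

*satisfies $P(\lambda)/\lambda>0$ for every $\lambda\in\Lambda$. The trials may belong to different laws of the repertoire.*

*Proof:* Some law is not positive. Call the trial given by Lemma 4 the *top trial*. Choose $p_0>1$ so that its charges satisfy

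$$\sum_{\lambda<1}\lambda^{p_0-1}|Q(\lambda)|<Q(1). \tag{11}$$

It then has $W_p>0$ for all $p\ge p_0$.

Some law is not passive. By Lemma 3 and compactness, there are finitely many proper trials such that

$$\min_{1\le p\le p_0}\ \max_\tau W_p(\tau)>0. \tag{12}$$

Choose $r>1$ close to $1$, and round each input magnitude in all these trials to a nearest integer power of $r$. Distinct magnitudes stay distinct, the magnitude $1$ is fixed, and the charges change arbitrarily little. Thus (11) and (12) persist.

Attach to each trial the Laurent polynomial

$$f_\tau(w)=\sum_kQ_\tau(r^k)\,w^k.$$

Since $W_p(\tau)=f_\tau(r^{p-1})$, at every $w\ge1$ some $f_\tau$ is positive. By continuity, the same holds at every $w\ge w_0$, for some $w_0\in(0,1)$.

One more trial covers $[0,w_0]$. Use a basic mode with input $1$, followed by $\nu$ repetitions of the inputs $r,1$. By (3), as the duration of each step tends to infinity, the polynomial of this trial tends to

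$$c\,[\nu(r-1)(1-w)-1].$$

For large $\nu$ and long steps, it is positive on $[0,w_0]$. Add this trial to the collection.

Multiplying an input by $r^k$ multiplies its polynomial by $r^kw^k$. Leave the last trial as it is. Rescale the others so that, for some $n$, all magnitudes lie in $\{1,r,\dots,r^n\}$ and the top trial has largest magnitude $r^n$. Put

$$\hat f_\tau(u,v)=\sum_{k=0}^nQ_\tau(r^k)\,u^kv^{n-k}.$$

At each point of the segment $u,v\ge0$, $u+v=1$, some $\hat f_\tau$ is positive. At the endpoint $(1,0)$, this is ensured by the top trial. Hence

$$\sum_\tau\max(\hat f_\tau,0)\,\hat f_\tau>0$$

on the segment. The inequality persists when the functions $\max(\hat f_\tau,0)$ are replaced by their Bernstein polynomials of a common large degree. These are homogeneous polynomials in $u,v$ with nonnegative coefficients.

Apply Pólya's theorem and set $(u,v)=(w,1)$. We obtain an integer $n'\ge n$ and numbers $g_{\tau k}\ge0$, $0\le k\le n'-n$, such that

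$$\sum_{\tau,k}g_{\tau k}\,r^kw^kf_\tau(w) \tag{13}$$

has strictly positive coefficients of $1,w,\dots,w^{n'}$. By rational approximation and clearing denominators, we may take the $g_{\tau k}$ to be integers.

List $g_{\tau k}$ copies of the trial $\tau$ with input $r^k\xi_\tau$, and equally many with input $-r^k\xi_\tau$. All inputs lie in $\Lambda=\{\pm1,\pm r,\dots,\pm r^{n'}\}$. Both $P(r^l)$ and $-P(-r^l)$ equal the coefficient of $w^l$ in (13). ∎

*Proof of Theorem 2:* Take the list of Lemma 5 and a large integer $m$. For each trial on the list, attach to the cell $m$ paths, called *workers*, that obey the law of that trial. For each $\lambda\in\Lambda$, attach a *bank* of $m^2$ further paths, called *stores*.

All stores obey one fixed law, whose data we denote by $q,F_0,H_0,\ell,c$. All weights equal $\beta$. We take $\beta$ so small that the eigenvalues of $H_0+\beta qF_0$ have positive real part.

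*Step 1: Available operations.* A constant choice of $G\ge0$ and of a mode on each path makes (7) a linear system with some matrix $A$. Let $\mathcal S$ be the closure of the set of finite products of the matrices $e^{tA}$, $t\ge0$. This is a closed semigroup. If $\Pi\in\mathcal S$ and $\Pi^2=\Pi$, then

$$e^{t\Pi A}\Pi=\lim_{n\to\infty}(\Pi e^{tA/n})^n\,\Pi\in\mathcal S, \tag{14}$$

because $\Pi e^{tA/n}$ acts on the range of $\Pi$ as $1+t\Pi A/n+O(n^{-2})$. This is the finite-dimensional Zeno product formula.

In each operation below, paths that are not mentioned are switched off, and $G=0$ unless the UCS is mentioned.

*Grounding.* Apply the UCS alone for a long time. The limit $\Pi_0$ sets $x=0$ and changes nothing else.

*Erasure.* In (14), take $\Pi=\Pi_0$, put some chosen paths in their basic modes, and let $t\to\infty$. This sets $x$ and the states of those paths to zero.

*Contact.* Put one store in its basic mode. Then $x+\beta\ell z$ is constant, and

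$$(z-xq)^{\textstyle\cdot}=-(H_0+\beta qF_0)(z-xq).$$

In the limit, $(x,z)$ is replaced by $(s,sq)$, where $s=(x+\beta\ell z)/(1+\beta c)$.

Apply these maps cyclically to the stores of bank $\lambda$. After one sweep, all their states have the form $s_jq$. On such states, the map of store $j$ is the orthogonal projection onto $\{x=s_j\}$ for the quadratic form $x^2+\beta c\sum s_j^2$. Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges [14].

Hence $\mathcal S$ contains the idempotent $\Pi_\lambda$ that brings the cell and the whole bank to the common level

$$\frac{x+\beta\sum_j\ell z_j}{1+\Gamma},\qquad\Gamma=\beta cm^2, \tag{15}$$

where the sum is over the bank. It leaves all other paths unchanged.

*Clamped run.* In (14), take $\Pi=\Pi_\lambda$ and put the $m$ workers of one trial in a mode $(F,H)$. Suppose that they have a common state $z$. After the initial contact, the cell and the bank keep a common level $x$, and

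$$\dot x=\frac{\beta m}{1+\Gamma}\,F(z-xq),\qquad\dot z=H(xq-z). \tag{16}$$

*Leak.* In (14), take $\Pi=\Pi_\lambda$ and apply the UCS alone. After the initial contact, this multiplies the common level by any prescribed factor in $(0,1]$.

*Step 2: An expanding round.* Let $v$ be the state in which the cell and all workers are at zero, and every store of bank $\lambda$ is at $\lambda q$.

Starting from $v$, carry out the trials of the list in turn. For each interval on which a trial has constant mode and constant input $\lambda$, perform a clamped run of its workers against bank $\lambda$, with the same mode and duration.

The number of runs and their durations do not depend on $m$. Contacts form convex combinations, and the coefficients in (16) are bounded. So all levels and worker states are bounded uniformly in $m$. By (15), a contact changes the level of a bank by $O(m^{-2})$. Since

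$$\frac{\beta m}{1+\Gamma}=\frac1{cm}+O(m^{-3}),$$

a run changes it by $O(m^{-1})$.

Thus $x=\xi_\tau+O(m^{-1})$ throughout the runs of trial $\tau$. By Gronwall's inequality, each of its workers has output $y_\tau+O(m^{-1})$. Integrating (16), we find that bank $\lambda$ ends at the level

$$\lambda\Big[1+\frac{P(\lambda)}{c\lambda m}+O(m^{-2})\Big].$$

Next, for each bank in turn, ground the cell and perform a leak. The initial contact multiplies the level by $\Gamma/(1+\Gamma)=1-O(m^{-2})$. Since $P(\lambda)/\lambda>0$, we can fix $m$ so large that every bank still has gained a factor greater than $1$. Choose the leaks so that all these factors become the same number $\rho>1$. Finally, erase the workers.

The whole round is a matrix $M\in\mathcal S$ with

$$Mv=\rho v. \tag{17}$$

*Step 3: The initial state.* Choose $\sigma\in(1,\rho)$ so that $M$ has no eigenvalue of modulus $\sigma$. Let $R(M)$ be its spectral projection for the eigenvalues of modulus greater than $\sigma$. By (17), $R(M)v=v\ne0$.

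Let $v_j$ be the state in which store $j$ is at $q$ and all other variables vanish. Since $v$ is a linear combination of these states, $R(M)v_j\ne0$ for some $j$. Let $M'\in\mathcal S$ be the erasure of all paths except this store. The initial error $u_0$ in the theorem satisfies $M'u_0=(s-\theta)v_j$. Therefore

$$R(M)M'u_0\ne0. \tag{18}$$

The spectral projection is continuous near $M$. So (18) persists under small changes of $M$ and $M'$, simultaneously for all $s\ne\theta$.

*Step 4: An actual schedule.* Stop all the limits defining $M$ and $M'$ at sufficiently late finite stages. This gives step schedules for which (18) holds.

During the round, each store uses only its basic mode and the zero mode, and spends a positive time in the former. Each worker passes through the modes of its trial, with pauses, and then spends in its basic mode a total time that we may take as large as we please. Hence we may assume that, on every path, the matrix $\Phi_j$ over one round has spectral radius less than $1$.

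Add a small positive constant to $G$. Then change the time scale so that $G\equiv1$, which is allowed by (C). Finally, multiply the modes on each interval of constancy by a continuous function with values in $[0,1]$ that vanishes at the endpoints and is close to $1$ in $L^1$. These changes preserve (18) and the bounds on the spectral radii. Keep the names $M$ and $M'$ for the resulting transition matrices.

Run the schedule for $M'$ once, and then repeat the round forever. Conditions (i) and (ii) are immediate. Also

$$|\Phi_j(t,t')|\le K_1e^{-\kappa(t-t')},\qquad t\ge t', \tag{19}$$

for some $K_1,\kappa>0$. This gives (iii) and (iv).

By (18), $|M^nM'u_0|$ is at least a positive multiple of $\sigma^n$. If $\limsup t^{-1}\log|x(t)|\le0$, then (19) and variation of constants would give the same bound for every $z_j$. This is a contradiction. ∎

The network of Theorem 2 violates both (a) and (b). This completes the proof of Theorem 1.

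*Proof of Corollary 1:* A passive law has $W_2\le0$ in every proper trial. So (10) holds with $p=2$, for all but finitely many $s$. Letting $s\to\pm\infty$ gives $\int_0^\infty y\,dt=0$ for every continued trial. By (3),

$$\int_0^Ty\,dt=-\ell z(T).$$

Extend the trial in a mode $(F,H)$ with zero input, and differentiate this identity at the start of the extension. We get $Fz=\ell Hz$ for every reachable $z$. Now use (E). The second assertion follows from Theorem 1. ∎

*Proof of Corollary 2:* Nonnegative coefficients clearly give a positive law. For the converse, note that $F_0,H_0>0$ by (D).

Suppose the law is positive. Then $F\ge0$ by Lemma 1. A mode with $H<0$ and input $1$ would lead from $0$ to a state with $F_0z<0$, which is impossible.

Suppose the law is passive. A short trial with input $1$ gives $F\ge0$, and Corollary 1 gives $H=F/c\ge0$. ∎

*Proof of Corollary 3:* Measure time by $\int E\,dt$. Then $F_0z$ is the convolution of $k$ with the input. So the law is positive exactly when $k\ge0$. If $B\ne E$ somewhere in the cone, Corollary 1 excludes passivity. This proves the second assertion.

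If $B=E$ throughout, then in this time scale $\xi\mapsto-y$ is a stable time-invariant system. Since $\int_0^\infty k\,dt=F_0q$, its transfer function is $\int_0^\infty k(t)(1-e^{-st})\,dt$. By Plancherel's theorem and the density of step functions, passivity is equivalent to (5). Positivity also implies (5), so the first assertion follows. ∎

## Chemical and Electrical Mechanisms of Unbiased Learning

Grossberg closed [1] by contrasting chemical and electrical transmission. Theorem 1 gives a related contrast.

By Corollary 1, the current of a passive synapse is $y=-(\ell Z)^{\textstyle\cdot}$. Such a synapse stores charge, as a capacitor does. In the absence of the UCS, the total $X+\sum\beta_j\ell_jZ_j$ is conserved, so whatever is recalled is withdrawn from memory. A universal mechanism that can perform without changing its memory must therefore be positive. So must one whose performance gain can vary independently of learning.

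For an example, let the memory trace have inertia:

$$\dot Z^{(1)}=EZ^{(2)},\qquad\dot Z^{(2)}=E\,(X-Z^{(1)}-\gamma Z^{(2)}),\qquad y=B\,(Z^{(1)}-X),$$

where $\gamma>0$. The postulates hold with $q=(1,0)^{\mathsf T}$ and $c=\gamma$. The kernel $k$ has Laplace transform $(s^2+\gamma s+1)^{-1}$, so $k\ge0$ exactly when $\gamma\ge2$. The integral in (5) equals

$$\frac{\omega^2(\omega^2+\gamma^2-1)}{(1-\omega^2)^2+\gamma^2\omega^2}.$$

Thus, if learning and performance have the same signal, the law is universal exactly when $\gamma\ge1$. If $B/E$ may vary over $[1,1+\varepsilon]$, however small $\varepsilon>0$ may be, it is universal exactly when $\gamma\ge2$.

For $1\le\gamma<2$, this failure cannot be detected by freezing the ratios $B/E$, since constant ratios can be absorbed into the path weights. In the same range, the law with $B=E$ is passive and not positive, while Grossberg's law is positive and not passive. Each is universal by itself, but some network containing both diverges.

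Theorem 2 also constrains nonlinear synapses. Suppose that their modes are smooth, satisfy (C), and share a smooth curve of stored states with zero output, indexed by $\theta$. Their linearization at a stored state then has the form (1), (2). If it satisfies (D) and (E) but not (c), the periodic schedule constructed above gives a period map whose derivative has an eigenvalue outside the unit circle. The stored state is therefore unstable in some finite network. This condition is necessary only; no global classification of nonlinear laws is claimed.
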